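# A Short Proof of Dykstra's Pooling Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dykstra's algorithm for weighted least squares isotonic regression rests on one theorem. On a finite partially ordered set, a minimal violator may be pooled with an immediate predecessor at which a certain restricted regression is largest. We prove this directly from the definition of the regression, by cutting two isotonic functions at a common level and exchanging their lower parts. No max-min formula, optimality condition or auxiliary algorithm is used. Finite quasi-orders reduce to this case, and a four-point example illustrates the exchange.

Key Words: Isotonic regression, partial order, minimal violator, pooling, truncation, exchange argument.

AMS Classification numbers 62G08, 90C20

## 1. Introduction.

Let $X$ be a finite set with a quasi-order $\lesssim$, that is, a reflexive and transitive relation. A function $f$ is *isotonic* if $f(x)\le f(y)$ whenever $x\lesssim y$. Fix a real function $g$ and positive weights $w$ on $X$, and for $A\subset X$ put

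$$S_A(f)=\sum_{x\in A}\bigl(g(x)-f(x)\bigr)^2w(x).$$

The real isotonic functions on $A$ form a nonempty closed convex set, so exactly one of them minimizes $S_A$. We denote it by $g_A^*$ and call $g^*=g_X^*$ the *isotonic regression* of $g$.

Following Dykstra (1981), we first reduce a quasi-order to a partial order by merging equivalent points. This is justified in Section 3, and until then $\lesssim$ is a partial order. Write $x\prec y$ if $x\lesssim y$ and $x\ne y$. If also no $z$ satisfies $x\prec z\prec y$, then $x$ is an *immediate predecessor* of $y$. A point $y$ is a *violator* if $g(x)>g(y)$ for one of its immediate predecessors $x$. A *minimal violator* is one with the least value of $g$ among all violators.

Two points at which $g^*$ is known to agree can be *pooled* into one, leaving a smaller problem. How such a pair is found depends on the order.

i) <u>Simple orders</u>. Any violator may be pooled with its immediate predecessor (Ayer et al. (1955)).

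ii) <u>Rooted trees</u>. Each violator still has only one immediate predecessor, and Thompson (1962) showed that the two may be pooled if the violator is minimal. Pardalos and Xue (1999) give an $O(n\log n)$ pooling algorithm for trees with $n$ vertices.

iii) <u>Partial orders</u>. A minimal violator $m$ may now have several immediate predecessors. Dykstra (1981, Theorem 2.1) showed how to choose among them: compute the regression on

$$L(m)=X\setminus\{x;\ m\lesssim x\}$$

and take one at which that regression is largest.

Dykstra's proof, the only one known to us, combines three results.

1) Restriction to a lower set cannot decrease the regression. This is derived from the max-min formula of Brunk (1955).

2) Restriction to a suitable set containing a level set of $g^*$ preserves the regression on that level set. This uses both the max-min and the min-max formula.

3) A minimal violator has the same fitted value as at least one immediate predecessor. This uses van Eeden's algorithm (see Barlow et al. (1972)) and a bound from Brunk (1965).

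Later relatives of 1) and 2) appear in Henzi, Mösching and Dümbgen (2020, Lemma 2.1) and Mühlemann and Ziegel (2021, Lemmas 3.3 and 3.4). They too rest on max-min formulas or on a characterization of the optimal level sets.

The proof below needs none of these results. One truncation gives a bound on $g(m)$. An explicit formula then turns any isotonic function into one that takes equal values on Dykstra's pair and fits at least as well. Existence and uniqueness are the only facts about isotonic regression that we use.

The method has precedents. Testing two minimizers against a pair of competitors built from both is a standard way to prove comparison principles (see, for example, Mariconda and Treu (2000)). Inequalities for such pairs also characterize nonlinear Dirichlet forms (Cipriani and Grillo (2003)). That an isotonic regression can be treated one level at a time is also known; see Jordan, Mühlemann and Ziegel (2019). The theorem and the algorithm are Dykstra's, and our contribution is the proof by a single exchange.

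## 2. Justification of Algorithm.

We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a^+=a\vee0$, so that

$$a=(a\wedge t)+(a-t)^+ .$$

For fixed $t$, both terms on the right are nondecreasing in $a$.

Let $m$ be a point having an immediate predecessor, and put $L=L(m)$ and $h=g_L^*$. The set $L$ contains every $x\prec m$. It is also a lower set: if $x\lesssim y$ and $y\in L$, then $x\in L$. Let $v$ be any immediate predecessor of $m$ at which $h$ is largest.

<u>Lemma 2.1</u>. If $m$ is a minimal violator, then $g(m)\le h(v)$.

<u>Proof</u>. The function $k=g\wedge g(m)$ is isotonic. Otherwise $k(y)<k(x)$ for some $y$ and some immediate predecessor $x$ of $y$. Then $g(y)<g(x)\wedge g(m)$, so $y$ is a violator with a smaller value than $m$.

Hence $h\vee k$ is isotonic on $L$. Wherever it differs from $h$ we have $h<k\le g$, so it is strictly closer to $g$. Since $h$ is optimal, $h\ge k$ on $L$. Taking an immediate predecessor $u$ of $m$ with $g(u)>g(m)$, we obtain

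$$h(v)\ge h(u)\ge k(u)=g(m).\qquad\blacksquare$$

The second lemma is the exchange.

<u>Lemma 2.2</u>. Suppose $g(m)\le h(v)$. For every real isotonic $f$ on $X$ there is an isotonic $F$ with $F(m)=F(v)$ and $S_X(F)\le S_X(f)$.

<u>Proof</u>. Extend $h$ to $X$ by setting $h(m)=h(v)$, and $h(x)=+\infty$ for $m\prec x$. The extension is isotonic, since $L$ is a lower set and every $x\prec m$ lies at or below an immediate predecessor of $m$. Put $t=f(m)$ and exchange the parts of $f$ and $h$ below $t$:

$$F=(h\wedge t)+(f-t)^+\ \text{ on }X,\qquad H=(f\wedge t)+(h-t)^+\ \text{ on }L. \tag{2.1}$$

Both functions are finite, and they are isotonic because they are sums of isotonic functions. Since $f(v)\le f(m)=t$, we have $F(v)=F(m)=h(v)\wedge t$. We now compare errors point by point.

a) At a point strictly above $m$ we have $f\ge t$ and $h\wedge t=t$, so $F=f$.

b) At $m$, either $F(m)=f(m)$ or $g(m)\le h(v)=F(m)<f(m)$. In both cases $F(m)$ is at least as close to $g(m)$ as $f(m)$ is.

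c) At a point of $L$, put $d=(h\wedge t)-(f\wedge t)$ and $e=(h-t)^+-(f-t)^+$. Both are nonnegative if $h\ge f$, and both are nonpositive if $h\le f$. Since $F=f+d$, $H=f+e$ and $h=f+d+e$,

$$(g-f)^2+(g-h)^2-(g-F)^2-(g-H)^2=2de\ge0. \tag{2.2}$$

Summing with the weights $w$ gives

$$S_X(f)-S_X(F)\ \ge\ S_L(H)-S_L(h)\ \ge\ 0,$$

where the last inequality is the optimality of $h$. $\blacksquare$

<u>Theorem 2.1</u> (Dykstra). Let $X$ be a finite partially ordered set with positive weights, and let $m$ be any minimal violator. If $v$ maximizes $g^*_{L(m)}$ among the immediate predecessors of $m$, then $g^*(m)=g^*(v)$.

<u>Proof</u>. By Lemma 2.1 we may apply Lemma 2.2 with $f=g^*$. The minimizer is unique, so $F=g^*$. $\blacksquare$

## 3. The Algorithm.

For completeness we derive Dykstra's algorithm from the theorem, starting from an arbitrary finite quasi-order.

To pool a nonempty set $P$, replace it by one point with weight and value

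$$w(P)=\sum_{x\in P}w(x),\qquad Av(P)=\frac1{w(P)}\sum_{x\in P}g(x)w(x).$$

The new point inherits all order relations of the members of $P$, and we take the transitive closure. Isotonic functions on the new set correspond exactly to isotonic functions on $X$ that are constant on $P$. For any constant $c$,

$$\sum_{x\in P}(g(x)-c)^2w(x)=(Av(P)-c)^2w(P)+\sum_{x\in P}(g(x)-Av(P))^2w(x),$$

and the last sum does not involve $c$. Thus if $g^*$ is constant on $P$, solving the pooled problem yields $g^*$.

Every isotonic function is constant on each class of the equivalence relation "$x\lesssim y$ and $y\lesssim x$". We may therefore pool these classes, which leaves a partial order. The algorithm continues as follows.

1) If there is no violator, then $g$ is isotonic and $g^*=g$.

2) Otherwise choose a minimal violator $m$, compute $g^*_{L(m)}$ recursively, and choose $v$ as in Theorem 2.1.

3) Pool $\{v,m\}$, solve the pooled problem recursively, and give $v$ and $m$ the fitted value of their pool.

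The order in step 3) is again a partial order, because a cycle through the pool would require a point $z$ with $v\prec z\prec m$. Both recursive calls involve fewer points than $X$. By Theorem 2.1 and induction, the procedure terminates and returns $g^*$. In a rooted tree there is only one candidate for $v$, so $g^*_{L(m)}$ need not be computed, and we recover Thompson's rule.

## 4. An Example.

Let $X=\{u,v,m,z\}$, with $u\prec m$, $v\prec m$ and $u\prec z$ as the only strict relations. The weights and data are in the first two rows of the table. The minimal violator is $m$, and $L=\{u,v,z\}$. Although $g(u)>g(v)$, the restricted regression has $h(u)=5<16=h(v)$, so Theorem 2.1 selects $v$.

Suppose that $m$ were pooled with $u$ instead. The best isotonic fit would then be the constant $f=6$. Applying (2.1) with $t=6$ gives the rows $F$ and $H$.

| | $u$ | $v$ | $m$ | $z$ | weighted error |
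|---|---|---|---|---|---|
| $w$ | 1 | 1 | 1 | 3 | |
| $g$ | 17 | 16 | 0 | 1 | |
| $f$ | 6 | 6 | 6 | 6 | $S_X=332$ |
| $h$ | 5 | 16 | | 5 | $S_L=192$ |
| $F$ | 5 | 6 | 6 | 5 | $S_X=328$ |
| $H$ | 6 | 16 | | 6 | $S_L=196$ |

The exchange separates $u$ from $m$ while $F(v)=F(m)$. The error of the restricted fit rises by 4, and that of the full fit falls by 4.

The algorithm itself pools $m$ with $v$ and then $z$ with $u$. It ends with

$$g^*(u)=g^*(z)=5,\qquad g^*(v)=g^*(m)=8,\qquad S_X(g^*)=320 .$$
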